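# Spherical Boltzmann machines: a sharp sampling threshold for learning without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are commonly trained with a persistent Markov chain in place of the exact likelihood gradient. We ask how fast this chain must run, as a function of the dimension $N$, for the two procedures to produce the same weights. For the spherical Boltzmann machine (SBM) we give a necessary and sufficient condition in every phase and at every learning temperature. When the model condenses along the data, one chain reproduces exact training, uniformly in time, if and only if its sampling rate satisfies $\nu/\ln N\to\infty$. In all other phases the condition is $\nu\to\infty$. At the critical scale $\nu\sim\alpha\ln N$, condensation is postponed to a time that we compute exactly. The threshold can be exponentially smaller than the relaxation time of the sampler, which is at least of order $N$ when several modes condense at zero learning temperature. In that case we show that the weights drive the condensate through the data subspace at a speed of order $\sqrt\nu$, and we determine the constant.

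## 1 Introduction

The likelihood gradient of an energy-based model contains an average over the model itself, the negative phase. Persistent contrastive divergence replaces this average by the current state of a Markov chain that runs alongside the weights (Younes, 1989; Tieleman, 2008). The cost of training is then set by $\nu$, the amount of sampling time spent per unit of training time. The usual justification takes $\nu$ so large that the chain equilibrates before the weights move.

Tulinski et al. (2026a) describe the SBM in two limits. Their equilibrium phase diagram sends $\nu\to\infty$ before $N\to\infty$. Their dynamical mean-field theory (DMFT) sends $N\to\infty$ at fixed $\nu$. We ask where the boundary between these limits lies. The mixing time of the sampler is the natural guess, but the boundary can be far lower.

**Contributions.** We prove three results about the coupled Langevin equations of that paper.

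- **Sampling threshold.** We characterize the rates $\nu=\nu_N$ for which persistent and exact training agree (Theorem 1). Above the threshold, one chain samples the tempered posterior over the weights with vanishing Wasserstein error.
- **Delayed condensation.** For $\nu\sim\alpha\ln N$, we find the time at which the chain condenses and the trajectory of the top eigenvalue until then (Theorem 2).
- **Learning without mixing.** When several modes condense, we obtain the mean squared speed of the condensate in the maximum-a-posteriori (MAP) limit (Theorem 3). With frozen weights, the condensate would not move at all on this time scale.

**Related works.** The model and its phases are due to Tulinski et al. (2026a,b). The first of these papers estimates a condensation time for a chain seeded near the data, and remarks that this time grows with $N$ for a random start. Valsecchi Oliva et al. (2025) prove uniform-in-time averaging bounds for persistent training. Their method solves a Poisson equation for the frozen sampler, and so relies on its relaxation. Theorem 1 covers rates at which that relaxation has not occurred.

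For a *fixed* spiked matrix, the scale $\ln N$ is known. Gheissari et al. (2026) prove $O(\ln N)$ mixing from symmetric starts for one strong spike, and Chen et al. (2026) prove $O(\ln N)$ recovery from a random start. During training, the matrix reacts to the chain and its top eigenvalues merge. One must then exclude the possibility that this feedback holds the chain near a saddle. To do so we adapt the two-trajectory argument of Jin et al. (2017) and combine it with an indefinite Lyapunov function of Chetaev type.

Delays in slow passage through a bifurcation are classical in low dimension (Berglund and Gentz, 2002). The idea that weight updates push a persistent chain around is due to Tieleman and Hinton (2009) and Welling (2009). Benaïm and Gauthier (2017) study related self-repelling diffusions in fixed dimension.

## 2 Spherical Boltzmann machines: Exact and persistent training

We rescale samples to the unit sphere of $\mathbb R^N$. The SBM with symmetric weights $W$ has density $P_W(x)\propto e^{Nx^\top Wx/2}$ and second moment $\Sigma(W)=\mathbb E_{P_W}[xx^\top]$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}AB$, and $\lambda_1$ for the top eigenvalue.

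The data matrix $C\succeq0$ has finitely many nonzero eigenvalues $c_1\ge c_2\ge\cdots$, with sum $K$ and unit eigenvectors $\mathbf c_k$. These eigenvalues, the weight decay $\gamma>0$ and the inverse learning temperature $\eta\in(0,\infty]$ are fixed as $N\to\infty$. Set
$$\sigma=(\gamma\eta)^{-1/2},\qquad a(t)=(1-e^{-\gamma t/2})/\gamma .$$
Let $G(t)$ be the stationary matrix Ornstein–Uhlenbeck process with relaxation rate $\gamma/2$ whose marginal is the Gaussian orthogonal ensemble (GOE) with edge $2\sigma$. It carries the initialization and the weight noise. In the MAP limit $\eta=\infty$ we have $G=0$.

In integrated form, the persistent dynamics of Tulinski et al. (2026a) are
$$W=G+aC-B,\qquad \dot B=\tfrac K2\,xx^\top-\tfrac\gamma2B,\qquad B(0)=0,\tag{1}$$
$$dx=\nu\left(W-\mu+\tfrac1N\right)x\,dt+\sqrt{2\nu/N}\,(I-xx^\top)\,d\xi,\qquad \mu=1+x^\top Wx.\tag{2}$$
Here $\xi$ is a standard Brownian motion, $x(0)$ is uniform, and $G,\xi,x(0)$ are independent. Exact training uses the same $G$:
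$$\widetilde W=G+aC-\widetilde B,\qquad \dot{\widetilde B}=\tfrac K2\,\widetilde\Sigma-\tfrac\gamma2\widetilde B,\qquad \widetilde B(0)=0,\qquad\widetilde\Sigma=\Sigma(\widetilde W).\tag{3}$$
The stationary law of $\widetilde W$ is the tempered posterior $P_\eta$, which is a point mass at $W_{\rm MAP}$ when $\eta=\infty$.

### 2.1 Sampling threshold

We say that persistent training *tracks* exact training if
$$\sup_{t\ge0}\ \mathbb E\,\|W(t)-\widetilde W(t)\|_F^2\longrightarrow0\qquad(N\to\infty).$$
The norm is not divided by any power of $N$. Tracking therefore controls every eigenvalue, including the outliers, and the log-likelihood per site of every configuration.

**Theorem 1.**

1. If $\gamma<\min\{c_1,\eta c_1^2\}$, tracking holds if and only if $\nu/\ln N\to\infty$.
2. Otherwise, tracking holds if and only if $\nu\to\infty$.

Moreover, $\nu/\ln N\to\infty$ suffices for every initial state $x(0)$ and every sequence of matrices $C\succeq0$ with trace $K$, of any rank.

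Case 1 is the aligned condensed phase, denoted $h\ne0,\ u_1\neq0$ by Tulinski et al. (2026a). Case 2 includes the glassy phase, in which samples condense along a random direction. The last assertion covers their rescaled large-sample regime DR2.2, without any assumption that the data are low-dimensional.

**Corollary.** Let $\mathsf W_2$ be the Wasserstein distance for the Frobenius norm. Under tracking, uniformly in $t\ge0$,
$$\mathsf W_2\big(\operatorname{law}W(t),\,P_\eta\big)\le \frac{2K}{\gamma}\,e^{-\gamma t/2}+o(1).$$

The proof does not compare the law of the chain with $P_W$. It shows that a short time average $S$ of $xx^\top$ satisfies $\langle W-W',S-\Sigma(W')\rangle\ge-o(1)$ for each $W'$ within bounded Frobenius distance of $W$. This monotonicity is what makes exact training contract. It can hold even when $S$ is far from $\Sigma(W)$. See Apps. A and B for sufficiency, and App. C for necessity.

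### 2.2 Delayed condensation

Put $\theta_c=\max\{1,\sigma\}$ and define
$$\mu_0=\theta_c+\frac{\sigma^2}{\theta_c},\qquad \lambda(t)=\theta(t)+\frac{\sigma^2}{\theta(t)},\qquad\theta(t)=\max\{a(t)c_1,\sigma\}.$$
When $\sigma=0$, read $\lambda(t)=a(t)c_1$. The number $\mu_0$ is the spherical multiplier of the untrained model, and $\lambda(t)$ is the top eigenvalue in the absence of a negative phase. In case 1 of Theorem 1, let $t_c$ solve $a(t_c)c_1=\theta_c$. Then $\lambda(t)>\mu_0$ exactly when $t>t_c$.

We measure condensation along the data by
$$X(t)=\int_0^t x^\top Cx\,du,\qquad \widetilde X(t)=\int_0^t\langle C,\widetilde\Sigma\rangle\,du .$$
A sequence of nonnegative random variables $Y_N$ *stays positive* if $\mathbb P(Y_N\le\varepsilon_N)\to0$ whenever $\varepsilon_N\to0$. Limits of random quantities are in probability throughout.

**Theorem 2.** Suppose $\gamma<\min\{c_1,\eta c_1^2\}$ and $\nu/\ln N\to\alpha\in[0,\infty)$. Define $t_*>t_c$ by
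$$2\alpha\int_{t_c}^{t_*}\big(\lambda(t)-\mu_0\big)\,dt=1,\tag{4}$$
with $t_*=\infty$ if $\alpha=0$.

1. $\widetilde X(t)\to0$ for $t<t_c$, and $\widetilde X(t)$ stays positive for $t>t_c$.
2. $X(t)\to0$ for $t<t_*$, and $X(t)$ stays positive for $t>t_*$.
3. If $\nu\to\infty$ and $t<t_*$, then $\|B(t)\|_F\to0$ and $\lambda_1(W(t))\to\lambda(t)$.

Between $t_c$ and $t_*$, the weights thus grow unopposed. In the MAP limit, the delay $D=t_*-t_c$ solves
$$\Big(\frac{c_1}{\gamma}-1\Big)\Big[D-\frac2\gamma\big(1-e^{-\gamma D/2}\big)\Big]=\frac1{2\alpha},$$
so that $D\sim\sqrt{2/(\alpha(c_1-\gamma))}$ for large $\alpha$. The proof is in App. C.

### 2.3 Learning without mixing

Take $\eta=\infty$ and $\gamma<c_1$. Let $\mu_*>1$ be the unique solution of
$$h^2:=\sum_kh_k^2=1-\frac1{\mu_*},\qquad h_k^2=\frac{(c_k-\gamma\mu_*)_+}{K}.$$
This is the coalescence equation of Tulinski et al. (2026a). Put $\Sigma_*=\sum_kh_k^2\,\mathbf c_k\mathbf c_k^\top$ and $d=\#\{k:c_k\ge\gamma\mu_*\}$. Let $\Pi_*$ project onto $\mathbf c_1,\dots,\mathbf c_d$, and let $\Pi(t)$ project onto the top $d$ eigenvectors of $W(t)$. The direction of the condensate and its velocity are
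$$n=\Pi x/|\Pi x|,\qquad\omega=\nu\,(W-n^\top Wn)\,n .$$

**Theorem 3.** Suppose $h_2^2>0$, $\ln N\ll\nu\ll N$ and $t_N\to\infty$. Integrals below are over $[t_N,t_N+1]$.

1. $\big\|\int xx^\top dt-\Sigma_*\big\|_F\to0$ and $\int(|\Pi x|^2-h^2)^2\,dt\to0$.
2. With probability tending to one, $dn=(\omega+O(1))\,dt+dM$ on this interval, where the martingale $M$ tends to zero uniformly. Furthermore,
$$\frac1\nu\int|\omega|^2\,dt\longrightarrow\frac{K}{2h^2}\sum_{k<l}h_k^2h_l^2.\tag{5}$$
3. A stationary chain with weights frozen at $W_{\rm MAP}$ satisfies $\mathbb E|\Pi_*x(t)-\Pi_*x(0)|^2\le2d\nu t/N$.

By part 3, a frozen sampler needs $\nu t$ of order at least $N$ to move its condensate. Before that, its estimate of the second moment on the data subspace has asymptotically rank one, whereas $\Sigma_*$ has rank at least two. During training, the same sampler gives the correct average because the weights keep it in motion. The proof is in App. D.

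## 3 Conclusion, limitations, and broader impact

In the SBM, the sampling effort needed for learning is set by the time it takes to amplify a data mode from the noise level $N^{-1/2}$. Equilibration among the condensed modes is not needed. The equilibrium theory of the weights therefore applies as soon as $\nu\gg\ln N$.

**Limitations.** We treat one chain in continuous time and give no explicit convergence rate. The necessity of $\ln N$ concerns the whole trajectory from a random start, and we do not claim it for the stationary state alone. Theorem 2 does not describe the trajectory after $t_*$. Theorem 3 is proved only in the MAP limit.

**Broader impact.** The results are mathematical statements about a simplified model, and we foresee no direct societal consequences.

## References

- Anderson, G., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
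- Benaïm, M. and Gauthier, C.-E. (2017). Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Relat. Fields*. arXiv:1505.05664.
- Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- Berglund, N. and Gentz, B. (2002). Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Relat. Fields* 122.
- Chen, Y., Giapitzakis, G., and Shen, Y. (2026). Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526.
- Gheissari, R., Grant, C., and Yu, T. (2026). Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. (2017). How to escape saddle points efficiently. *ICML*.
- Tieleman, T. (2008). Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*.
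- Tieleman, T. and Hinton, G. (2009). Using fast weights to improve persistent contrastive divergence. *ICML*.
- Tulinski, T., Cocco, S., Monasson, R., and Fernandez-de-Cossio-Diaz, J. (2026a). Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.
- Tulinski, T., Fernandez-de-Cossio-Diaz, J., Cocco, S., and Monasson, R. (2026b). Replica theory of spherical Boltzmann machine ensembles. arXiv:2604.17936.
- Valsecchi Oliva, P. F., Akyildiz, Ö. D., and Duncan, A. (2025). Uniform-in-time convergence bounds for persistent contrastive divergence algorithms. arXiv:2510.01944.
- Welling, M. (2009). Herding dynamical weights to learn. *ICML*.
- Younes, L. (1989). Parametric inference for imperfectly observed Gibbsian fields. *Probab. Theory Relat. Fields* 82.

## A The persistent chain on a short training window

This appendix uses sampler time $\tau=\nu t$, so that (2) holds with $\nu=1$. The symbol $\delta_N$ denotes a deterministic sequence tending to zero, and "with high probability" means with probability tending to one.

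Let $\rho$ be the semicircle law on $[-2\sigma,2\sigma]$, or $\delta_0$ if $\sigma=0$. Define
$$g(m)=\int\frac{\rho(d\lambda)}{m-\lambda},\qquad H(m)=1-g(\max\{m,\mu_0\}).$$
Since $g(\theta+\sigma^2/\theta)=1/\theta$ for $\theta\ge\sigma$, the number $\mu_0$ is the smallest $m\ge2\sigma$ with $g(m)\le1$. The function $H$ is continuous, nonnegative and nondecreasing.

Call a deterministic sequence of symmetric matrices $A$ *regular* if $A=G_0+D$, where the spectral distribution of $G_0$ tends to $\rho$, $\|G_0\|\to2\sigma$ and $\|D\|_F=O(1)$. If $\sigma=0$ we take $G_0=0$.

### A.1 Equipartition in the bulk

**Lemma 1.** Let $A$ be regular and $T\to\infty$. Let $x$ solve (2) on $[0,T]$ from any initial law, with adapted weights satisfying $\|W(\tau)-A\|\le\delta_N$. Set
$$S=\frac1T\int_0^Txx^\top d\tau,\qquad m=1+\langle A,S\rangle .$$
Then $m\ge\mu_0-o_P(1)$. For every deterministic symmetric $A'$ with $\|A-A'\|_F=O(1)$,
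$$\langle A-A',S\rangle\ge\big(m-\lambda_1(A')\big)H(m)-o_P(1).\tag{6}$$

*Proof.* We first build projectors adapted to both matrices. Write $A'=G_0+D'$. Round the eigenvalues of $G_0$ to multiples of $N^{-1/4}$, obtaining a matrix $\widehat G$ with $O(N^{1/4})$ distinct eigenvalues. The eigenvectors of $D$ and $D'$ with eigenvalues exceeding $N^{-1/4}$ in modulus span a space of dimension $O(N^{1/2})$. This space lies in a $\widehat G$-invariant space of dimension $O(N^{3/4})$. Let $E$ be the orthogonal complement of the latter.

Partition $[-2\sigma,2\sigma]$ into finitely many intervals with endpoints $\lambda_j^-\le\lambda_j^+$ and masses $\rho_j>0$. For $\sigma=0$, use the single set $\{0\}$. Let $Q_j$ be the corresponding spectral projectors of $\widehat G|_E$. Then
$$\operatorname{tr}Q_j/N\to\rho_j,\qquad\|(A-\widehat G)Q_j\|+\|(A'-\widehat G)Q_j\|\to0.\tag{7}$$

The process $p=x^\top Q_jx$ has drift
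$$2\big(x^\top Q_jWx-\mu p+\operatorname{tr}Q_j/N\big)\ge2\big((\lambda_j^--\mu)p+\rho_j-o(1)\big),$$
and quadratic variation $O(1/N)$ per unit time. Let $R$ bound $|\mu-\lambda_j^-|$ and fix $0<\varepsilon<\rho_j/R$. By Itô's formula, the drift of $\frac12\ln(p+\varepsilon)$ is at least
$$\lambda_j^--\mu+\frac{\rho_j-R\varepsilon}{p+\varepsilon}-o(1).$$
Average over $[0,T]$. The boundary and martingale terms vanish, and Jensen's inequality gives
$$m-\lambda_j^-\ge\frac{\rho_j-R\varepsilon}{\langle Q_j,S\rangle+\varepsilon}-o_P(1).$$

Pass to any subsequence along which $m$, $\langle A',S\rangle$ and the $\langle Q_j,S\rangle$ converge jointly in law, and $\lambda_1(A')\to\lambda'$. Necessarily $\lambda'\ge2\sigma$. Letting $\varepsilon\downarrow0$, the limits satisfy almost surely
$$m>\lambda_j^-,\qquad\langle Q_j,S\rangle\ge\frac{\rho_j}{m-\lambda_j^-}.$$
Since $\sum_j\langle Q_j,S\rangle\le1$, refining the partition yields $m\ge2\sigma$ and $g(m)\le1$. Thus $m\ge\mu_0$.

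By (7), the positive semidefinite matrix $\lambda_1(A')-A'$ commutes with each $Q_j$ up to $o(1)$. It therefore dominates $\sum_j(\lambda'-\lambda_j^+)Q_j-o(1)$. Refining again and using Fatou's lemma, we obtain in the limit
$$\lambda'-\langle A',S\rangle\ge\int\frac{\lambda'-\lambda}{m-\lambda}\,\rho(d\lambda)=1+(\lambda'-m)\,g(m).$$
Adding $\langle A,S\rangle-\lambda'=m-1-\lambda'$ proves (6). ∎

### A.2 A growth dichotomy

Let $T=o(N)$. Call a deterministic Lipschitz path of symmetric matrices $L(\tau)$ on $[0,T]$ *gapped* if $J=L^{-1}$ exists and, for some fixed $R\ge1$,
$$\|L\|,\|J\|\le R,\qquad1+\operatorname{tr}J/N\ge1/R,\qquad\sup\|\dot L\|\to0 .$$

**Lemma 2.** Let $L$ be gapped. Suppose $z(0)\ne0$ and, up to a stopping time $\zeta\le T$,
$$dz=(Lz+f)\,d\tau+\sqrt{2/N}\,b\,d\xi,\qquad|f|\le\delta_N|z|,\quad|b|\le|z|,$$
with $f$ and the scalar $b$ adapted. There are constants $\Lambda,\chi>0$, depending only on $R$, such that with high probability there is a turning time $\tau_*\in[0,\zeta]$ with these properties:

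- (a) $|z(\tau)|\le\Lambda|z(u)|$ for $u\le\tau\le\tau_*$.
- (b) $|z(\tau)|\ge\Lambda^{-1}e^{\chi(\tau-u)}|z(u)|$ for $\tau_*\le u\le\tau\le\zeta$.
- (c) $z^\top Jz\ge\chi|z|^2$ on $[\tau_*+1,\zeta]$.
- (d) $\tau_*=0$ if $z^\top Jz\ge0$ at time $0$.

*Proof.* Itô's formula gives $d\ln|z|^2=r\,d\tau+dM_1$ with $|r|\le R_1:=2R+3$ and $d\langle M_1\rangle\le8\,d\tau/N$. In particular $z$ never vanishes. Since $JL=I$, the drift of $z^\top Jz$ is
$$2|z|^2+2z^\top Jf+z^\top\dot Jz+2b^2\operatorname{tr}J/N\ge\big(2/R-o(1)\big)|z|^2 .$$
Hence $j=z^\top Jz/|z|^2$ has drift at least $2/R-o(1)-rj$. Its martingale part $M_2$ satisfies $d\langle M_2\rangle=O(1/N)\,d\tau$. As $T=o(N)$, both $M_1$ and $M_2$ tend to zero uniformly.

Set $U=|z|^2e^{-M_1}$ and $\Phi=U\,(j-M_2)$. These functions are absolutely continuous. With high probability,
$$\tfrac12\le U/|z|^2\le2,\qquad|\dot U|\le R_1U,\qquad|\Phi|\le2RU,\qquad\dot\Phi\ge U/R.$$
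In particular,
$$\Phi(u+1)-\Phi(u)\ge R^{-1}e^{-R_1}\max\{U(u),U(u+1)\}.\tag{8}$$
Let $\tau_*$ be the first time that $\Phi\ge0$, or $\zeta$ if there is none. This gives (d).

For $\tau-u\le1$, (a) and (b) follow from $|\dot U|\le R_1U$. If $u+1\le\tau\le\tau_*$, then $\Phi(\tau)\le0$ and
$$2RU(u)\ge-\Phi(u)\ge\Phi(\tau)-\Phi(\tau-1),$$
so (8) gives (a). After $\tau_*$ we have $\dot\Phi\ge\Phi/(2R^2)$. For $\tau_*\le u\le\tau-1$ it follows that
$$2RU(\tau)\ge\Phi(\tau)\ge e^{(\tau-u-1)/(2R^2)}R^{-1}e^{-R_1}U(u),$$
which is (b). Finally, (8) gives $\Phi\ge R^{-1}e^{-R_1}U$ after $\tau_*+1$, which is (c). ∎

### A.3 Feedback cannot hold the chain near a saddle

A *feedback rule* is a deterministic nonanticipating functional $W_\tau[x]$ of the path, bounded in operator norm uniformly in $N$, such that
$$\|W_\tau[x]-W_\tau[x']\|\le\delta_N\int_0^\tau|x-x'|\,du.\tag{9}$$
Given a bounded deterministic function $\ell(\tau)$, lift the chain to $y=|y|\,x$ by setting
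$$\ln|y(\tau)|=\int_0^\tau\big(\mu-\ell-\tfrac2N\big)du+\sqrt{2/N}\int_0^\tau x\cdot d\xi.\tag{10}$$
For $\tau=o(N)$, this equals $\int_0^\tau(\mu-\ell)\,du+o_P(1)$. Itô's formula gives
$$dy=(W-\ell)\,y\,d\tau+\sqrt{2/N}\,|y|\,d\xi.\tag{11}$$
If $L=A(\tau)-\ell(\tau)$ is gapped, Lemma 2 thus applies to $y$ for as long as $\|W-A\|\le\delta_N$.

**Lemma 3.** Let $W$ be a feedback rule. Let $L=A(\tau)-\ell(\tau)$ be gapped on $[0,T_1]$, with $1\le T_1=o(N)$, and suppose $L(0)$ has a positive eigenvalue. For $\varepsilon_N\downarrow0$, let $\mathcal E$ be the event that

- (i) $\|W_\tau-A(\tau)\|\le\delta_N$ for $\tau\le T_1$;
- (ii) $|y(\tau)|\le\Lambda|y(u)|$ for $u\le\tau\le T_1$;
- (iii) $|y(T_1)|\le\varepsilon_NN^{-1/2}e^{\chi T_1}$.

Then $\mathbb P(\mathcal E)\to0$, for any initial law of $x$.

*Proof.* Let $v$ be a unit eigenvector of $L(0)$ with positive eigenvalue. Put $s=\varepsilon_N^{1/2}$ and $\varrho=s^{3/2}\sqrt{2/N}$. Fix an integer $k$. For $i\le k$, solve (11) with $\xi(\tau)$ replaced by
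$$\xi(\tau)+i\sqrt s\,\min\{\tau,s\}\,v,$$
and let $\mathcal E_i$ be the corresponding event. The shift has Cameron–Martin norm $is\to0$, so $\mathbb P(\mathcal E_i)=\mathbb P(\mathcal E)+o(1)$. We show that $\mathbb P(\mathcal E_i\cap\mathcal E_{i'})\to0$ for $i>i'$. This gives $\limsup\mathbb P(\mathcal E)\le1/k$ for every $k$.

Call the two solutions $y,y'$ and their weights $W,W'$. The difference $z=y-y'$ satisfies
$$dz=\big[(W-\ell)z+(W-W')y'\big]d\tau+\sqrt{2/N}\,(|y|-|y'|)\,d\xi+\frac\varrho s\,(i|y|-i'|y'|)\,v\,\mathbf 1_{\tau\le s}\,d\tau .$$
We will use the elementary bound $|x-x'|\le2|z|/|y'|$.

On $[0,s]$, both $|y|$ and $|y'|$ tend to $1$ uniformly. Stop if either leaves $[1/2,2]$. Then (9), Doob's inequality and Gronwall's lemma give $\mathbb E\sup_{[0,s]}|z|^2=O(\varrho^2)$. The first two terms in $dz$ therefore contribute $O(\sqrt s\,\varrho)$ in $L^2$, and
$$z(s)=\varrho\big((i-i')v+o_P(1)\big),\qquad\int_0^s|z|\,du=o_P(\varrho).$$
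Since $v^\top J(0)v\ge1/R$, we have $z^\top Jz>0$ at time $s$ with high probability.

Let $\zeta$ be the first time after $s$, capped at $T_1$, at which one of the two solutions has violated (i) or (ii), or
$$\int_0^\tau|z|\,du\ge\frac{2\Lambda}{\chi}\,|z(\tau)|.\tag{12}$$
On $[s,\zeta)$, the process $z$ has the form in Lemma 2 with $b=|y|-|y'|$ and $f=(W-A)z+(W-W')y'$. Indeed, (9), (i) and (ii) give
$$|f|\le\delta_N|z|+2\Lambda\delta_N\int_0^\tau|z|\,du\le\delta_N\,(1+4\Lambda^2/\chi)\,|z|.$$
By (d), bound (b) holds on all of $[s,\zeta]$ with high probability. It implies
$$\int_0^\zeta|z|\,du\le\big(\Lambda/\chi+o_P(1)\big)|z(\zeta)|,$$
so (12) does not cause the stop. On $\mathcal E_i\cap\mathcal E_{i'}$ we then have $\zeta=T_1$ and
$$|z(T_1)|\ge\frac{\varrho}{2\Lambda}\,e^{\chi(T_1-s)}.$$
Since $\varrho\gg\varepsilon_NN^{-1/2}$, the two solutions cannot both satisfy (iii). ∎

**Lemma 4.** In Lemma 1, suppose that $W$ is a feedback rule and $\ln N\ll T\ll N$. Then $m\ge\lambda_1(A)-o_P(1)$.

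*Proof.* Pass to a subsequence with $\lambda_1(A)\to\lambda$. By Lemma 1 we may assume $\lambda>\mu_0$. Fix $\ell_0\in(\mu_0,\lambda)$. The Hoffman–Wielandt inequality shows that $A$ has $O(1)$ eigenvalues above $\ell_0$ and that its spectral distribution tends to $\rho$. Along a further subsequence, some $\ell\in(\ell_0,\lambda)$ therefore stays at positive distance from the spectrum. Since $\operatorname{tr}(A-\ell)^{-1}/N\to-g(\ell)>-1$, the constant path $A-\ell$ is gapped.

Take $T_1=\chi^{-1}\ln N$ and $\varepsilon_N=N^{-1/4}$, so that (ii) implies (iii). By Lemmas 2(a) and 3, the lift $y$ turns before $T_1$ with high probability. Then Lemma 2(b) and (10) give
$$\int_{T_1}^T(\mu-\ell)\,d\tau\ge-\ln\Lambda-o_P(1).$$
As $T_1=o(T)$ and $\mu$ is bounded, $m\ge\ell_0-o_P(1)$. Let $\ell_0\uparrow\lambda$. ∎

### A.4 Approximate monotonicity

Apply Lemmas 1 and 4 to a stationary chain with constant regular weights $A$. In Lemma 1, choose $T$ so large that $S-\Sigma(A)\to0$ in trace norm, which the ergodic theorem allows. In Lemma 4, take expectations. With $m_A=1+\langle A,\Sigma(A)\rangle$, we obtain
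$$m_A\ge\max\{\mu_0,\lambda_1(A)\}-o(1),\qquad\langle A-A',\Sigma(A)\rangle\ge\big(m_A-\lambda_1(A')\big)H(m_A)-o(1).\tag{13}$$

Now return to the setting of Lemma 1, and suppose that $m\ge\lambda_1(A)-o_P(1)$. Add (6) to (13) with $A$ and $A'$ exchanged. Since $H$ is nonnegative and nondecreasing,
$$\langle A-A',\,S-\Sigma(A')\rangle\ge(m-m_{A'})\big(H(m)-H(m_{A'})\big)-o_P(1)\ge-o_P(1).\tag{14}$$

All these statements hold along arbitrary sequences satisfying their hypotheses. They are therefore uniform over matrices, feedback rules and initial states obeying the same bounds. The errors in Lemmas 1 and 4 and in (14) are bounded, so they also vanish in $L^1$.

## B Sampling threshold: sufficiency

We use three facts about $G$.

- **(G1)** The spectral distribution of $G(t)$ tends to $\rho$, and $\|G(t)\|\to2\sigma$ with all moments bounded (Anderson et al., 2010).
- **(G2)** Let $\Theta\succeq0$ be deterministic, with fixed rank and fixed eigenvalues $\theta_1\ge\theta_2\ge\cdots$. For fixed $k$, the $k$-th eigenvalue of $G(t)+\Theta$ tends to $\theta_k+\sigma^2/\theta_k$ if $\theta_k>\sigma$, and to $2\sigma$ otherwise (Benaych-Georges and Nadakuditi, 2011).
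- **(G3)** For $w\le1$, $\mathbb E\sup_{0\le u\le w}\|G(t+u)-G(t)\|^4=O(w^2)$.

For (G3), note that $e^{\gamma u/2}G(t+u)-G(t)$ is a martingale whose value at $u=w$ is a GOE matrix with edge $O(\sqrt w)$, and apply Doob's inequality. By (G3), the limits in (G1) and (G2) are uniform on bounded time intervals.

The matrices $B$ and $\widetilde B$ are positive semidefinite, have trace at most $K/\gamma$, and are $K$-Lipschitz in time for the Frobenius norm.

**Training windows.** Suppose $1\ll T\ll\nu$ and put $w=T/\nu$. Condition on the whole path of $G$ and on the chain up to time $t$. On $[t,t+w]$, the weights (1) are then a feedback rule, with constant $K/\nu$ in (9), and $\widetilde W$ is deterministic. By (G1) and (G3), Lemma 1 applies with $A=W(t)$, outside an event whose probability tends to zero uniformly in $t$. The moment bounds make this event negligible in the expectations below.

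**Proof of sufficiency in Theorem 1.** We first check that $m\ge\lambda_1(W(t))-o_P(1)$ on each window. If $\nu/\ln N\to\infty$, choose $\ln N\ll T\ll\min\{\nu,N\}$ and apply Lemma 4. This uses only $C\succeq0$ and $\operatorname{tr}C=K$. In case 2, choose any $1\ll T\ll\nu$. There $c_1/\gamma\le\theta_c$, so (G2) gives
$$\lambda_1(W(t))\le\lambda_1\big(G(t)+C/\gamma\big)\le\mu_0+o_P(1),$$
and Lemma 1 suffices.

Let $\Delta=W-\widetilde W$. The weight noise cancels, leaving
$$\frac d{dt}\|\Delta\|_F^2=-\gamma\|\Delta\|_F^2-K\langle\Delta,xx^\top-\widetilde\Sigma\rangle .$$
Both $xx^\top$ and $\widetilde\Sigma$ have trace norm one. Both weight matrices change by $o_P(1)$ in operator norm over a window. Hence, with $S$ the window average of $xx^\top$,
$$\mathbb E\int_t^{t+w}\langle\Delta,xx^\top-\widetilde\Sigma\rangle\,du=\mathbb E\int_t^{t+w}\big\langle W(t)-\widetilde W(u),\,S-\widetilde\Sigma(u)\big\rangle\,du+o(w).$$
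By (14), with $A'=\widetilde W(u)$, this is at least $-o(w)$, uniformly in $t$.

The function $\phi(t)=\mathbb E\|\Delta(t)\|_F^2$ is $O(1)$-Lipschitz and vanishes at $0$. We have shown that
$$\phi(t+w)\le(1-\gamma w)\,\phi(t)+o(w).$$
Iterating gives $\sup_t\phi(t)\to0$. ∎

**Proof of the Corollary.** The map $\Sigma$ is a positive multiple of the gradient of the convex log-partition function. Two exact trajectories with the same noise therefore contract by the factor $e^{-\gamma t/2}$ in Frobenius norm, and $\operatorname{law}\widetilde W(t)\to P_\eta$ in $\mathsf W_2$. Also $\|\widetilde W(t)-G(t)\|_F\le2K/\gamma$, and $G(t)$ has the law of $\widetilde W(0)$. Letting $t\to\infty$ shows that the initial distance to $P_\eta$ is at most $2K/\gamma$. Contraction and tracking give the claim. ∎

## C Delayed condensation and necessity

### C.1 The negative phase before condensation

Define $\psi(m)=(\max\{m,\mu_0\}-2\sigma)H(m)$. This function vanishes for $m\le\mu_0$ and is strictly increasing beyond $\mu_0$.

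Suppose $\nu\to\infty$. Fix $t$, divide $[0,t]$ into equal training windows, and let $\bar\mu$ be the piecewise constant window average of $\mu$. Apply Lemma 1 with $A=W$ and $A'=G$, both evaluated at the start of each window. Summing over windows gives
$$\int_0^t(\mu_0-\bar\mu)_+\,du\to0,\qquad\int_0^t\big(x^\top Bx+\psi(\bar\mu)\big)du\le\frac{X(t)}\gamma+o_P(1).\tag{15}$$
Since $\frac d{dt}\|B\|_F^2\le Kx^\top Bx$, we deduce
$$\frac1K\sup_{u\le t}\|B(u)\|_F^2+\int_0^t\psi(\bar\mu)\,du\le\frac{X(t)}\gamma+o_P(1).\tag{16}$$
By (13), inequality (16) also holds for exact training, with $B,\bar\mu,X$ replaced by $\widetilde B$, $\widetilde\mu=1+\langle\widetilde W,\widetilde\Sigma\rangle$ and $\widetilde X$.

**Proof of Theorem 2(1).** If $a(t)c_1<\theta_c$, choose $\varepsilon>0$ with $(a(t)+\varepsilon)c_1<\theta_c$. For $u\le t$, apply (13) to $A=\widetilde W(u)$ and $A'=A+\varepsilon C$. By (G2), $\lambda_1(A')\le\mu_0+o_P(1)$. Thus $\varepsilon\langle C,\widetilde\Sigma(u)\rangle\le o_P(1)$, and $\widetilde X(t)\to0$.

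Now let $t>t_c$. On the event $\widetilde X(t)\le\varepsilon_N$, inequality (16) makes both $\widetilde B$ and $\int_0^t\psi(\widetilde\mu)\,du$ negligible. But then (13) and (G2) give $\widetilde\mu(u)\ge\lambda(u)-o_P(1)$, while $\int_0^t\psi(\lambda(u))\,du>0$. The event must therefore have vanishing probability. ∎

### C.2 No condensation before $t_*$

Fix $t<t_*$. Let $(x^0,B^0,W^0,\mu^0)$ solve (1)–(2) with $C$ replaced by $0$, and with the same $K,G,\xi,x(0)$. By rotation invariance, $x^0$ is uniform at each time, so $\mathbb E|Cx^0|^2=\|C\|_F^2/N$. The first limit in (15) also holds for $\mu^0$.

Put $z=x-x^0$ and $\Gamma=B-B^0$, and work in sampler time. Both chains lie on the unit sphere, so Itô's formula gives $|z|^2$ the drift
$$z^\top(W+W^0-\mu-\mu^0)z+\langle aC-\Gamma,\,xx^\top-x^0x^{0\top}\rangle+\tfrac2N(2+x\cdot x^0)|z|^2 .$$
Its martingale part is $|z|^2dM$, with $d\langle M\rangle\le8\,d\tau/N$. We have
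$$\langle C,xx^\top-x^0x^{0\top}\rangle=z^\top Cz+2z^\top Cx^0,\qquad W+W^0+aC\preceq2(G+aC).$$
The drift is therefore at most $2\varkappa|z|^2+2(\|\Gamma\|+|Cx^0|/\gamma)|z|$, where
$$\varkappa=\lambda_1(G+aC)-\tfrac12(\mu+\mu^0)+3/N .$$
Divide $|z|^2$ by $\exp(M-\langle M\rangle/2)$. This removes the martingale part, and the divisor tends to $1$ uniformly because $\nu=o(N)$. With high probability, for all $\tau\le\nu t$,
$$|z(\tau)|\le2\int_0^\tau e^{\int_u^\tau\varkappa}\Big(\|\Gamma(u)\|+\frac{|Cx^0(u)|}\gamma\Big)du,\qquad\|\Gamma(u)\|\le\frac K\nu\int_0^u|z|.\tag{17}$$

Suppose $\alpha>0$, and take windows with $1\ll T\ll\ln\ln N$. Let $\bar\varkappa$ be the window average of $\varkappa$, and put $\Psi(\tau)=\int_0^\tau\bar\varkappa_+$. Since $\varkappa$ is bounded with high probability,
$$\int_u^\tau\varkappa\le\Psi(\tau)-\Psi(u)+O(T).$$
By (15) and (G2),
$$\Psi(\nu t)\le\Big(\alpha\int_0^t(\lambda-\mu_0)_+\,du+o_P(1)\Big)\ln N .$$
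If $\alpha=0$, the same two bounds hold with $\Psi(\tau)=\tau\sup\varkappa_+$ and $T=0$.

As $\Psi$ is nondecreasing, (17) shows that $F=e^{-\Psi}|z|$ satisfies
$$F(\tau)\le e^{O(T)}\Big[O_P(\nu N^{-1/2})+\frac{2K}\nu\int_0^\tau\!\!\int_0^uF\Big].$$
Comparison with a hyperbolic cosine gives
$$\sup_{\tau\le\nu t}F\le O_P(\nu N^{-1/2})\,e^{O(T)}\cosh\big(e^{O(T)}t\sqrt{2K\nu}\big)\le N^{-1/2+o_P(1)}.$$
By (4), $\alpha\int_0^t(\lambda-\mu_0)_+\,du<1/2$. Hence $\sup|z|\to0$, and so $X(t)\to0$. Together with (16) and (G2), this also proves Theorem 2(3). ∎

### C.3 Condensation after $t_*$

Let $\alpha>0$ and $t>t_*$. Choose $t_c<t_0<t_1<t$ and $\varepsilon>0$ so that $\ell(u)=\lambda(u)-\varepsilon$ satisfies
$$\alpha\int_{t_0}^{t_1}(\ell-\mu_0)\,du>\tfrac12.\tag{18}$$
Take $\varepsilon$ small enough that, throughout $[t_0,t]$, the value $\ell-\varepsilon$ exceeds $\mu_0$ and every limiting eigenvalue of $G+aC$ other than $\lambda$.

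Let $A$ be the piecewise linear interpolation of $G+aC$ with mesh $\nu^{-1/2}$ in training time. Condition on $G$ and on the chain up to $t_0$. By (G1)–(G3), with high probability $\|A-G-aC\|=o(1)$ uniformly, and $A-\ell$ is gapped in sampler time and has a positive eigenvalue. The weights (1) are a feedback rule on the whole of $[t_0,t]$, again with constant $K/\nu$. Start the lift (10) at $t_0$.

Work on the event $X(t)\le\varepsilon_N$, discarding events of vanishing probability. By (15) and (16), for a suitable $\delta_N$,
$$\sup_{[t_0,t]}\|W-A\|\le\delta_N,\qquad\int_0^t|\bar\mu-\mu_0|\,du\le\delta_N .$$
At training time $u\in[t_0,t]$ we therefore have
$$\ln|y|=-\nu\int_{t_0}^u(\ell-\mu_0)+o(\nu).$$
So $|y|$ falls by a power of $N$ between $t_1$ and $t$. By Lemma 2(b), the turning time comes after $t_1$. Conditions (i) and (ii) of Lemma 3 thus hold with $T_1=\nu(t_1-t_0)$. By (18), $|y(T_1)|\le N^{-1/2-\varepsilon'}$ for some fixed $\varepsilon'>0$, so (iii) holds too. Lemma 3 gives $\mathbb P(X(t)\le\varepsilon_N)\to0$. This completes the proof of Theorem 2. ∎

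### C.4 Necessity in Theorem 1

In case 1, suppose that $\nu/\ln N\to\alpha<\infty$ along a subsequence, and take $t\in(t_c,t_*)$. Then
$$\langle C,W(t)-\widetilde W(t)\rangle\ge\tfrac K2\big(e^{-\gamma t/2}\widetilde X(t)-X(t)\big).$$
By Theorem 2, $\widetilde X(t)$ stays positive and $X(t)\to0$. Tracking fails.

In case 2, $a(1)c_1<\theta_c$, so App. C.1 gives $\|\widetilde B(1)\|_F\to0$. Suppose $\nu$ is bounded along a subsequence. Then $\mathbb E|x(u)-x(u')|^2=O(|u-u'|)$ on $[0,1]$, uniformly in $N$. Consequently
$$\mathbb E\|B(1)\|_F^2\ge\frac{K^2e^{-\gamma}}4\int_0^1\!\!\int_0^1\mathbb E\big(x(u)\cdot x(u')\big)^2\,du\,du'$$
is bounded away from zero. Tracking fails again. ∎

## D Motion of the condensate

This appendix proves Theorem 3. Here $G=0$, and $W$ is continuously differentiable with $\|\dot W\|_F=O(1)$.

**MAP weights.** Put
$$W_*=\frac{C-K\Sigma_*}\gamma=\sum_k\min\{c_k/\gamma,\mu_*\}\,\mathbf c_k\mathbf c_k^\top .$$
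Write $A=W_{\rm MAP}$, so that $\gamma A=C-K\Sigma(A)$ and $A$ is regular. By (13) and $H(\mu_*)=h^2$,
$$\langle A-W_*,\Sigma(A)\rangle\ge(m_A-\mu_*)H(m_A)-o(1),$$
$$\langle A-W_*,\Sigma_*\rangle\le(\lambda_1(A)-\mu_*)h^2\le(m_A-\mu_*)H(\mu_*)+o(1).$$
Therefore $\gamma\|A-W_*\|_F^2=-K\langle A-W_*,\Sigma(A)-\Sigma_*\rangle\le o(1)$.

The Corollary and the Lipschitz bound now give $\|W-W_*\|_F\to0$ uniformly on $[t_N-1,t_N+1]$. On this interval,
$$\dot W=\tfrac K2(\Sigma_*-xx^\top)+o_P(1)\tag{19}$$
in Frobenius norm. Integrating shows that the average of $xx^\top$ over any subinterval of fixed length is $\Sigma_*+o_P(1)$. This is the first claim of part 1. The corresponding average of $\mu$ tends to $1+\mu_*h^2=\mu_*$.

**The condensate does not vanish.** Choose $\ell$ with $\max\{1,c_{d+1}/\gamma\}<\ell<\mu_*$, where $c_{d+1}=0$ if $C$ has rank $d$. The constant path $W_*-\ell$ is gapped for the sampler time $2\nu=o(N)$. Start the lift (10) at $t_N-1$. Its norm at $t_N-\frac12$ diverges, because the average of $\mu-\ell$ has a positive limit. By Lemma 2(a), it has turned by then. Lemma 2(c) now bounds $|\Pi_*x|$ below by a positive constant throughout $[t_N,t_N+1]$, with high probability.

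The top $d$ eigenvalues of $W$ tend to $\mu_*$ and are separated from the rest. Hence $\|\Pi-\Pi_*\|\to0$ and $\|\dot\Pi\|=O(1)$, and $p=|\Pi x|^2$ is also bounded below. We stop the processes if any of these bounds fails.

Since $\Pi$ commutes with $W$,
$$d(\Pi x)=\Big[\nu\big(W-\mu+\tfrac1N\big)\Pi x+\dot\Pi x\Big]dt+\sqrt{2\nu/N}\,\Pi(I-xx^\top)\,d\xi .$$
The noise has rank at most $d$. With $r=n^\top Wn$, Itô's formula gives
$$dn=(\omega+O(1))\,dt+dM,\qquad d\ln p=\big(2\nu(r-\mu)+O(1)\big)\,dt+dM'.\tag{20}$$
Both martingales have total quadratic variation $O(\nu/N)\to0$.

**Size of the condensate.** We have $r=\mu_*+o_P(1)$ and
$$\mu=1+\mu_*p+x^\top(I-\Pi_*)W_*x+o_P(1).$$
The third term is nonnegative, and its integral tends to $\langle(I-\Pi_*)W_*,\Sigma_*\rangle=0$. Thus $r-\mu=\mu_*(h^2-p)$, up to an error that vanishes in $L^1(dt)$. Apply (20) to the bounded function $p-h^2\ln p$, integrate, and divide by $\nu$. The result is $2\mu_*\int(p-h^2)^2dt\to0$, which completes part 1.

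**Speed of the condensate.** Since $(W-\mu_*)n\to0$, applying (20) to $r-\mu_*=n^\top(W-\mu_*)n$ gives
$$dr=\Big(\frac2\nu|\omega|^2+n^\top\dot Wn+o_P(1)\Big)dt+dM'',$$
with $M''\to0$. The total increment of $r$ also tends to zero. By (19) and $(n\cdot x)^2=p$,
$$\frac2\nu\int|\omega|^2dt=\frac K2\int\Big(p-\frac{x^\top\Sigma_*x}{p}\Big)dt+o_P(1)\longrightarrow\frac K2\Big(h^2-\frac{\sum_kh_k^4}{h^2}\Big).$$
This is (5), and part 2 follows.

**Frozen weights.** With constant weights, (2) is reversible, with Dirichlet form $\mathcal D(f)=\frac\nu N\,\mathbb E|\nabla f|^2$. In stationarity, the spectral theorem gives
$$\mathbb E\big(f(x(t))-f(x(0))\big)^2\le2t\,\mathcal D(f).$$
Summing over $f(x)=\mathbf c_k\cdot x$ for $k\le d$ proves part 3. ∎
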